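# Learning-based Robust Optimization beyond Prediction Sets: Calibration Procedures and Optimal Set Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hong, Huang and Lam showed that an uncertainty set calibrated on $\log\delta/\log(1-\epsilon)$ held-out observations makes every robustly feasible decision satisfy a chance constraint, for any distribution and dimension. Their set is a prediction set, so its radius on standard Gaussian data in $\mathbb R^m$ stays at order $\sqrt m$ however many observations are available. We prove the same feasibility guarantee, at the same confidence and sample size, for sets that are never larger. For linear constraints we also determine the smallest size that such a guarantee permits. With $n$ observations and fixed $\epsilon,\delta$, a calibration based on pairwise inner products reduces the Gaussian radius to order $1+(m/n)^{1/4}+\sqrt m/n$, and no distribution-free procedure does better with a set of any shape. For a single constraint, the upper and lower bounds match up to universal constants in $n$, $\epsilon$, $\delta$ and the covariance matrix.

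## 1. Introduction

Decisions must often satisfy constraints whose parameters are known only through data. A standard model is the chance-constrained program (CCP)

$$\text{minimize } f(x)\quad\text{subject to}\quad P(g(x;\xi)\in\mathcal A)\ge1-\epsilon,\tag{1}$$

where $x\in\mathbb R^d$ and the law $P$ of $\xi\in\mathbb R^m$ is unknown. Robust optimization (RO) chooses an uncertainty set $\mathcal U$ and solves

$$\text{minimize } f(x)\quad\text{subject to}\quad g(x;\xi)\in\mathcal A\ \ \forall\,\xi\in\mathcal U.\tag{2}$$

Hong, Huang and Lam (2021), henceforth HHL, learn the shape of $\mathcal U$ from one part of the data and calibrate its size on the other $n_2$ observations. Their main result, Theorem 1, assumes $n_2\ge\log\delta/\log(1-\epsilon)$. It shows that, with confidence $1-\delta$, the set has probability at least $1-\epsilon$, so that every feasible point of (2) is feasible for (1). The guarantee is distribution-free and dimension-free. It also holds for the whole feasible region, so the objective may be chosen after seeing the data.

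Covering $1-\epsilon$ of the probability is expensive. For a linear constraint and $\xi\sim N(0,I_m)$, a ball of radius $\Phi^{-1}(1-\epsilon)$ already ensures feasibility, whereas a prediction set needs radius of order $\sqrt m$. We determine how much of this gap can be closed while the feasibility guarantee is kept intact.

1. For arbitrary shapes and constraints, we extend the guarantee of HHL from their calibrated size to a range of sizes that can reach far below it (Theorem 1). Their theorem is a special case.
2. For ellipsoids and single or joint linear constraints, we introduce a sharper *pairwise calibration*. It is valid for every distribution under the same sample size requirement (Theorem 2).
3. For a single constraint, pairwise calibration is optimal up to a universal constant at every Gaussian distribution (Theorems 3 and 4). For $N(0,I_m)$, with $\epsilon,\delta\le1/20$ and $n_2\epsilon\ge8\log(2/\delta)$, the optimal radius has order

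$$\sqrt{\log(1/\epsilon)}+\left(\frac{m\log(1/\epsilon)}{n_2\epsilon}\right)^{1/4}+\frac{\sqrt{m\log(1/\delta)}}{n_2\epsilon}.\tag{3}$$

The first result is elementary, and the other two are the main contribution.

The calibration in HHL is an order-statistic tolerance bound of the kind studied by Wilks (1941) and Vovk (2012). Later work develops conformal uncertainty sets (Johnstone and Cox 2021), and optimizes their volume (Gao et al. 2025) or downstream cost (Chen et al. 2026). These are all prediction sets, so their widths are subject to the $\sqrt m$ barrier (Lemma 4). Bao et al. (2026) replace coverage by the requirement that all retained decisions be safe for the same realization of $\xi$. For an ellipsoid and the family of all linear constraints, that requirement coincides with coverage.

It is well known that an uncertainty set can ensure feasibility while containing little probability (Ben-Tal et al. 2009), and HHL remark on this. Bertsimas et al. (2021) quantify the effect under sub-Gaussian assumptions. The closest work to ours is Bertsimas et al. (2018), whose notion of a set implying a probabilistic guarantee is essentially our Definition 1. They construct such sets from confidence regions for $P$, often using prior information such as independence or a support bound. To our knowledge, neither the rate (3) nor a matching lower bound was previously known.

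A different line of work certifies individual decisions. It includes the scenario approach (Campi and Garatti 2008) and validation along a path of solutions (Lam and Qian 2019, Lan et al. 2026). These methods do not certify a whole feasible region, and our lower bound does not apply to them. Sources of proof techniques are credited where they are used.

Section 2 presents the procedures and their guarantees. Section 3 bounds the set sizes from above and below. Section 4 gives examples, and the Appendix contains the longer proofs.

## 2. Framework and Statistical Implications

Fix $\epsilon,\delta\in(0,1)$. A decision $x$ is feasible for (2) exactly when its violation set $\{\xi:g(x;\xi)\notin\mathcal A\}$ misses $\mathcal U$. This motivates the following definition.

**Definition 1.** Let $\mathcal V$ be a family of Borel subsets of $\mathbb R^m$. A set $\mathcal U$ is *$\mathcal V$-safe* if $P(V)\le\epsilon$ for every $V\in\mathcal V$ disjoint from $\mathcal U$.

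If $\mathcal V$ contains all the violation sets, then safety implies that every feasible point of (2) is feasible for (1). Let $\mathcal V_l$ be the family of unions of at most $l$ open halfspaces. A nonempty $\mathcal V_l$-safe set serves simultaneously for all joint chance constraints made of $l$ inequalities $g_a(x;\xi)\le b_a$ that are affine in $\xi$.

### 2.1. Calibrating Uncertainty Sets

The i.i.d. data are split into $D_1$ and $D_2=\{\xi_1,\dots,\xi_{n_2}\}$.

*Phase 1: Shape learning.* As in HHL, use $D_1$ to construct a Borel function $t:\mathbb R^m\to\mathbb R$, and put $\mathcal U_s=\{\xi:t(\xi)\le s\}$. We condition on $D_1$ unless stated otherwise. The feasibility guarantees then hold unconditionally by averaging.

*Phase 2: Size calibration.* Define

$$B(k)=\mathbb P(\mathrm{Bin}(n_2,\epsilon)\le k-1),\qquad k^*=\max\{k\ge1:B(k)\le\delta\}.$$

The index $k^*$ exists exactly when $n_2\ge\log\delta/\log(1-\epsilon)$. Let $t_{[k]}$ be the $k$th largest of $t(\xi_1),\dots,t(\xi_{n_2})$. The size used by HHL is $s_0=t_{[k^*]}$.

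Call $s$ *admissible* if $\mathcal U_s$ meets every $V\in\mathcal V$ that contains at least $k^*$ Phase 2 observations.

### 2.2. Guarantees for General Shapes

No union bound over $\mathcal V$ is needed, because each unsafe size has a nonrandom witness in $\mathcal V$. This is the intersection–union principle (Berger 1982). The next lemma passes from one size to all sizes.

**Lemma 1.** *Let $I\subseteq\mathbb R$ be deterministic. Let $J\subseteq\mathbb R$ be random, with $[s,\infty)\subseteq J$ whenever $s\in J$. Suppose that, for each $s\in I$, $\{s\in J\}$ is contained in an event $\mathcal E_s$ of probability at most $\delta$. Then $I\cap J=\emptyset$ on an event of probability at least $1-\delta$.*

*Proof.* Assume $I\neq\emptyset$. Choose $s_1\le s_2\le\cdots$ in $I$ so that each element of $I$ is at most some $s_r$. If $J$ meets $I$, then $s_r\in J$ for all large $r$. Hence $\{I\cap J\ne\emptyset\}\subseteq\liminf_r\mathcal E_{s_r}$, which has probability at most $\delta$ by Fatou's lemma. ∎

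**Theorem 1 (Guarantee for all admissible sizes).** *Let $P$, $t$ and $\mathcal V$ be arbitrary, and suppose $n_2\ge\log\delta/\log(1-\epsilon)$. With probability at least $1-\delta$, the set $\mathcal U_s$ is $\mathcal V$-safe for every admissible $s$. The size $s_0$ is always admissible.*

*Proof.* If $\mathcal U_s$ is unsafe, fix $V\in\mathcal V$ disjoint from it with $P(V)>\epsilon$. Then $s$ is admissible only if $V$ contains fewer than $k^*$ observations, which has probability at most $B(k^*)\le\delta$. Apply Lemma 1 with $I$ the unsafe sizes and $J$ the admissible sizes.

Finally, at most $k^*-1$ observations lie outside $\mathcal U_{s_0}$, so any set containing $k^*$ observations meets $\mathcal U_{s_0}$. ∎

When $\mathcal V$ consists of all Borel sets, safety means $P(\mathcal U_s)\ge1-\epsilon$. We thus recover Theorem 1 of HHL, without its continuity assumption.

### 2.3. Reducing Conservativeness via Pairwise Calibration

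We now take an ellipsoidal shape, so that

$$t(\xi)=\|z\|^2,\qquad z=\Sigma^{-1/2}(\xi-\mu),$$

with $\mu$ and $\Sigma\succ0$ supplied by Phase 1. Let $z_1,\dots,z_{n_2}$ be the transformed observations. For an index set $S$, let $\rho(S)$ be the distance from the origin to $\operatorname{conv}\{z_i:i\in S\}$. By the separation theorem, the smallest admissible size for $\mathcal V_1$ is

$$s_1=\max_{|S|=k^*}\rho(S)^2.$$

#### 2.3.1. An Intuitive Explanation

In very high dimension, $k$ standard Gaussian points are nearly orthogonal, and $\rho(S)^2\approx m/k$. They therefore lie in a distant halfspace even though no distant halfspace has appreciable probability. This effect comes from the diagonal of their Gram matrix.

A distant halfspace that does carry probability also affects the off-diagonal entries. If $z,\tilde z$ are integrable and i.i.d. in a halfspace at distance $\sqrt s$, then $\mathbb Ez'\tilde z=\|\mathbb Ez\|^2\ge s$. Discarding the diagonal is familiar from high-dimensional mean testing (Chen and Qin 2010). Here we need a finite-sample version with no moment conditions, which the next inequality provides.

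**Lemma 2 (Product inequality).** *If $v_1,\dots,v_j$ are i.i.d. in the closed Euclidean unit ball, then*

$$\mathbb E\prod_{1\le a<b\le j}(1-v_a'v_b)\le1.$$

Appendix A derives this from a log-concavity theorem of Lee et al. (2025), and includes a proof of the case that we need.

#### 2.3.2. The Procedure and Its Guarantee

Fix the number of inequalities $l$ and an integer $1\le k\le k^*$ before looking at $D_2$. Put

$$j=\left\lceil\frac{k}{2l-1}\right\rceil,\qquad h=\left\lceil\frac l2\right\rceil,\qquad\eta=\delta-B(k),\qquad\lambda=\frac{\log(1/\eta)}{h}\in(0,\infty].$$

For a single inequality, $j=k$ and $h=1$. When $|S|=j$ and $\rho(S)>0$, define

$$W_S(s)=\prod_{\substack{a,b\in S\\a<b}}\left(1+\frac{s-z_a'z_b}{\|z_a\|\,\|z_b\|}\right),\qquad r(S)=\inf\{s\ge0:W_S(s)\ge e^\lambda\},$$

with $\inf\emptyset=\infty$. When $\rho(S)=0$, set $r(S)=0$. For $s\ge0$ every factor is nonnegative, so $W_S$ is continuous and nondecreasing. The calibrated size is

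$$\hat s=\min\Big\{t_{[k]},\ \max_{|S|=j}\min\{\rho(S)^2,r(S)\}\Big\}.\tag{4}$$

**Theorem 2 (Guarantee for pairwise calibration).** *Let $P$ be arbitrary and $n_2\ge\log\delta/\log(1-\epsilon)$. With probability at least $1-\delta$, the ellipsoid $\mathcal U_{\hat s}$ is $\mathcal V_l$-safe. If $k=k^*$, then $\hat s\le s_0$ on every data set, and $\hat s\le s_1\le s_0$ when $l=1$.*

*Proof.* The comparisons follow from (4) and Theorem 1. By Lemma 1, it suffices to prove $\mathbb P(\hat s\le s)\le\delta$ for each fixed unsafe $s\ge0$.

Fix a witness $V\in\mathcal V_l$ that misses $\mathcal U_s$ and has $P(V)>\epsilon$. Partition it into Borel sets $V_1,\dots,V_l$ with $V_q\subseteq\{u_q'z>\sqrt s\}$ for unit vectors $u_q$. Give an observation the label $q$ if it lies in $V_q$, and the label $0$ if it lies outside $V$.

With probability at least $1-B(k)$, at least $k$ labels are nonzero. Condition on such a label vector. Then $t_{[k]}>s$, and $\rho(S)^2>s$ for every $S$ whose members share a nonzero label. If $j=1$ or $\eta=0$, then $r(S)=\infty$ for such $S$. A set of this kind with $j$ members exists by pigeonhole, so $\hat s>s$. We may therefore assume $j\ge2$ and $\eta>0$.

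Since $k\ge(2l-1)(j-1)+1$, the number of disjoint $j$-element sets with a common nonzero label that we can form is at least

$$\frac{k-l(j-1)}{j}\ge\frac{(l-1)(j-1)+1}{j}=\frac l2+\frac{(l-2)(j-2)}{2j}.$$

This is positive for $l=1$ and at least $l/2$ for $l\ge2$. Hence we can select $h$ such sets using only the labels.

Let $S$ be a selected set with label $q$. For $a\in S$, put

$$v_a=\frac{z_a-(u_q'z_a)u_q}{\|z_a\|}.$$

Given the labels, these vectors are i.i.d. in the unit ball. They satisfy

$$1-v_a'v_b=1+\frac{(u_q'z_a)(u_q'z_b)-z_a'z_b}{\|z_a\|\,\|z_b\|}\ \ge\ 1+\frac{s-z_a'z_b}{\|z_a\|\,\|z_b\|}\ \ge\ 0.$$

By Lemma 2, $W_S(s)$ has conditional expectation at most one.

If $\hat s\le s$, then every selected set has $r(S)\le s$, and hence $W_S(s)\ge e^\lambda$. The selected sets are conditionally independent, so Markov's inequality bounds the conditional probability of this by $e^{-h\lambda}=\eta$. Altogether, $\mathbb P(\hat s\le s)\le B(k)+\eta=\delta$. ∎

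Only the radius has changed. The robust counterpart of a linear constraint is the same second-order cone constraint as in HHL.

## 3. Sizes of Uncertainty Sets

Below, $c,C>0$ denote universal constants, and $\|\cdot\|$ and $\|\cdot\|_F$ denote the operator and Frobenius norms of a matrix. Distributional assumptions in this section are used only to evaluate sizes. The procedure and its validity do not depend on them.

### 3.1. Sizes Attained by Pairwise Calibration

Let $G=(z_a'z_b)_{a,b\le n_2}$ be the Gram matrix, with principal submatrices $G_S$. For $\tau>0$, define

$$\Delta_q(\tau)=\max_{|S|=q}\|G_S-\tau I\|.$$

**Lemma 3 (Deterministic size bound).** *If $j\ge2$, then for every data set and every $\tau>0$,*

$$\hat s\le8\left(\frac{\Delta_j(\tau)}{j}+\frac{\tau\lambda}{j^2}\right).$$

*Proof.* Denote the right side by $s$, write $\Delta=\Delta_j(\tau)$, and fix $S$ with $|S|=j$. The average of the points in $S$ shows that $\rho(S)^2\le(\tau+\Delta)/j$. It therefore suffices to prove $W_S(s)\ge e^\lambda$ when $s<(\tau+\Delta)/j$.

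In that case $\theta:=\Delta/\tau<1/7$, and $y:=s/(\tau+\Delta)$ satisfies $7s/(8\tau)\le y\le1/2$. The eigenvalues and diagonal entries of $G_S$ lie in $[\tau(1-\theta),\tau(1+\theta)]$. In particular, $\rho(S)>0$.

Put $c_{ab}=z_a'z_b/(\|z_a\|\|z_b\|)$. For $a\ne b$ we have $|c_{ab}|\le\theta/(1-\theta)\le1/6$. Moreover,

$$\sum_{a<b}c_{ab}=\frac12\left(\Big\|\sum_{a\in S}\frac{z_a}{\|z_a\|}\Big\|^2-j\right)\le\frac{j\theta}{1-\theta}\le\frac{7j\theta}{6},$$

$$\sum_{a<b}c_{ab}^2\le\frac{\|G_S-\tau I\|_F^2}{2\tau^2(1-\theta)^2}\le\frac{j\theta^2}{2(1-\theta)^2}\le\frac{7j\theta}{72}.$$

Each factor of $W_S(s)$ is at least $(1+y)(1-c_{ab}/(1+y))$. We use $\log(1+y)\ge4y/5$ on $[0,1/2]$, $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$, and $\binom j2\ge j^2/4$. These give

$$\log W_S(s)\ge\frac{j^2y}{5}-\frac{91}{72}j\theta\ge\frac75(j\theta+\lambda)-\frac{91}{72}j\theta\ge\lambda.\qquad∎$$

Evaluating (4) involves a search over subsets, but any upper bound on $\hat s$ inherits its guarantee. For $j\ge2$, Lemma 3 shows that

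$$\tilde s=\min\left\{t_{[k]},\ 8\left(\frac{\|G-\hat\tau I\|}{j}+\frac{\hat\tau\lambda}{j^2}\right)\right\},\qquad\hat\tau=\frac{\operatorname{tr}G}{n_2},$$

is such a bound. (If $G=0$, put $\tilde s=0$.) It requires only one spectral norm computation.

**Theorem 3 (Upper bound on the size).** *Suppose $z=\nu+A\zeta$. Assume the coordinates of $\zeta$ are independent, with mean zero, variance one and sub-Gaussian norm at most $K$, where $K\ge1$. Put $\Gamma=AA'\ne0$, $\kappa=n_2\epsilon$ and $\Lambda_l=\log(el/\epsilon)$, and assume $\kappa\ge4l$.*

1. *If $\kappa/2\le k\le k^*$, then with probability at least $1-e^{-j}$,*
$$\hat s\le CK^2\left\{\|\nu\|^2+\|\Gamma\|\Lambda_l+\|\Gamma\|_F\sqrt{\frac{l\Lambda_l}{\kappa}}+\operatorname{tr}\Gamma\,\frac{l\log(1/\eta)}{\kappa^2}\right\}.$$
2. *If $\kappa\ge8\log(2/\delta)$, then $k=\lceil\kappa/2\rceil$ satisfies $k\le k^*$ and $\eta\ge\delta/2$. For this $k$, with probability at least $1-e^{-n_2}$,*
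$$\tilde s\le CK^2\left\{\frac l\epsilon\big(\|\nu\|^2+\|\Gamma\|\big)+\frac{l\|\Gamma\|_F}{\sqrt{\epsilon\kappa}}+\operatorname{tr}\Gamma\,\frac{l\log(2/\delta)}{\kappa^2}\right\}.$$

The proof is in Appendix B.1. The parameters $\nu$ and $\Gamma$ record the errors of Phase 1. An exact center and covariance give $\nu=0$ and $\Gamma=I$.

### 3.2. Lower Bounds for Sets of Any Shape

The width of a nonempty set $\mathcal U$ along $u$ is $\operatorname{wd}(u)=\sup_{a,b\in\mathcal U}u'(a-b)$. Its *mean width* is the average of $\operatorname{wd}(u)$ over the unit sphere. For $\Omega\succ0$, put

$$\omega_\Omega(\mathcal U)=\frac{\mathbb E\operatorname{wd}(X)}{\sqrt{\operatorname{tr}\Omega}},\qquad X\sim N(0,\Omega).$$

Since $\mathbb E\|X\|\le\sqrt{\operatorname{tr}\Omega}$, this quantity is at most the diameter. When $\Omega$ is a multiple of $I$, it is also at most the mean width. Write $\mathcal K$ for the closed convex hull of $\mathcal U$, which has the same widths.

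**Lemma 4.** *If $\mathcal K$ has probability at least $1/2$ under a Gaussian law with covariance $\Omega'\succeq\Omega$, then $\omega_\Omega(\mathcal U)>\sqrt{\operatorname{tr}\Omega}/400$.*

*Proof.* Split off an independent $N(0,\Omega'-\Omega)$ summand and condition on a suitable value of it. This gives a point $a$ with $\mathbb P(a+X\in\mathcal K)\ge1/2$.

Let $\tilde X$ be an independent copy of $X$. The event $\mathcal E$ that $a+X$ and $a+\tilde X$ both lie in $\mathcal K$ has probability at least $1/4$. On it, $\operatorname{wd}(X-\tilde X)\ge\|X-\tilde X\|^2$.

Any standard normal variable $Y$ has $\mathbb P(|Y|\le1/8)\le1/8$, and hence $\mathbb E[Y^2\mathbf 1_{\mathcal E}]\ge1/512$. Summing over coordinates gives $\sqrt2\,\mathbb E\operatorname{wd}(X)=\mathbb E\operatorname{wd}(X-\tilde X)\ge2\operatorname{tr}\Omega/512$. ∎

In particular, for $\epsilon\le1/2$, every prediction set for $N(0,I_m)$ has mean width at least $c\sqrt m$. An improvement in order over HHL therefore has to give up coverage.

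Call a procedure *valid* if it maps $n$ observations, and possibly an independent random seed, measurably to a nonempty set that is $\mathcal V_1$-safe with probability at least $1-\delta$ under every $P$ with a density. The procedure may use any shape and need not split the data. With $\Lambda=\log(1/\epsilon)$ and $L=\log(1/\delta)$, define

$$\Psi(\Gamma,\kappa)=\|\Gamma\|\Lambda+\|\Gamma\|_F\sqrt{\frac\Lambda\kappa}+\operatorname{tr}\Gamma\,\frac{L}{\kappa^2}.$$

**Theorem 4 (Lower bound on the size).** *Let $\epsilon,\delta\le1/20$ and $n\epsilon\ge L$. For every valid procedure and every Gaussian law $N(\nu,\Gamma)$ with $\Gamma\succ0$, the output satisfies*

$$\operatorname{diam}(\mathcal U)^2\ge c\,\Psi(\Gamma,n\epsilon)$$

*with probability at least $1/2$. If $\Gamma$ is a multiple of $I$, the same holds for the mean width.*

The proof is in Appendix B.2. The bound holds at each Gaussian law separately, even for a procedure designed with that law in mind.

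**Corollary 1 (Optimality of pairwise calibration).** *Let $l=1$, $\epsilon,\delta\le1/20$, $\kappa=n_2\epsilon\ge8\log(2/\delta)$ and $k=\lceil\kappa/2\rceil$. Let $\Gamma\succ0$.*

1. *Fix an ellipsoidal shape, and suppose $z\sim N(\nu,\Gamma)$. With probability at least $1-\delta$, we have $\hat s\le C(\|\nu\|^2+\Psi(\Gamma,\kappa))$. Every valid calibration $s$ of this shape from $D_2$ has $s\ge c(\|\nu\|^2+\Psi(\Gamma,\kappa))$ with probability at least $1/2-\delta$.*
2. *Suppose there are $n=2n_2$ Gaussian observations in total, with covariance $\Gamma$. Use a ball centered at the Phase 1 sample mean. With probability at least $1-2\delta$, we have $\hat s\le C(\operatorname{tr}\Gamma/n+\Psi(\Gamma,\kappa))$. For every valid procedure, there is a mean at which $\operatorname{diam}(\mathcal U)^2\ge c(\operatorname{tr}\Gamma/n+\Psi(\Gamma,\kappa))$ with probability at least $1/2$.*

*Proof.* The upper bound in Part 1 follows from Theorem 3. Under a Gaussian law, the closed convex hull of a safe set contains the mean, since otherwise it would miss an open halfspace of probability above $1/2$. Safety therefore forces $s\ge\|\nu\|^2$, and Theorem 4 in the coordinates $z$ supplies the other term.

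In Part 2, Gaussian concentration bounds the squared error of the sample mean by $(2\operatorname{tr}\Gamma+4\|\Gamma\|L)/n_2$ with probability at least $1-\delta$. Since $L\le n_2$, Part 1 gives the upper bound.

For the lower bound, Theorem 4 suffices unless $\operatorname{tr}\Gamma/n$ is the larger term. In that case, give the mean the prior $N(0,\Gamma/n)$, so that its posterior covariance is $\Omega=\Gamma/(2n)$. Whenever $\omega_\Omega(\mathcal U)\le\sqrt{\operatorname{tr}\Omega}/400$, Lemma 4 shows that the mean lies outside $\mathcal K$ with posterior probability at least $1/2$. By validity, this width event has probability at most $2\delta$ on average over the prior, and hence at some mean. ∎

## 4. Examples

The comparisons in this section are analytical.

### 4.1. Test Case 1: Gaussian Data on a Single Chance Constraint

Consider minimizing $a'x$ subject to $P(\xi'x\le1)\ge1-\epsilon$, where $\xi\sim N(0,I_m)$. Use balls about the nominal value $0$. The robust optimal value is $-\|a\|/\sqrt s$, so the attained benefit is inversely proportional to the radius. For fixed $\epsilon,\delta\le1/20$ and $n_2\epsilon\ge8\log(2/\delta)$, the radii have the following orders.

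| Calibration | Radius | At $n_2=m^{1/3}$ |
|---|---|---|
| HHL, $s_0$ | $\sqrt m$ | $m^{1/2}$ |
| Smallest admissible size, $s_1$ | $1+\sqrt{m/n_2}$ | $m^{1/3}$ |
| Pairwise, $\hat s$ or $\tilde s$ | $1+(m/n_2)^{1/4}+\sqrt m/n_2$ | $m^{1/6}$ |
| Lower bound for every valid procedure | $1+(m/n_2)^{1/4}+\sqrt m/n_2$ | $m^{1/6}$ |

The second row follows from $|s_1-m/k^*|\le\Delta_{k^*}(m)/k^*$, the estimate (6) below, and safety.

### 4.2. Test Case 2: The High-Dimensional Limit for Single and Joint Constraints

When the last term of (3) dominates, we can identify its constant for one inequality and its dependence on $l$.

**Proposition 1.** *Let $z\sim N(0,I_m)$ and $j\ge2$. As $m\to\infty$ with the other parameters fixed, the following limits hold in probability:*

$$\frac{s_0}{m}\to1,\qquad\frac{\hat s}{m}\to\hat a=\min\left\{\frac1j,\ \exp\!\Big(\lambda\big/\tbinom j2\Big)-1\right\}.$$

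*Now let $\kappa=n_2\epsilon\to\infty$ with $\epsilon,\delta,l$ fixed, and take $k=\lceil\kappa-\kappa^{2/3}\rceil$.*

1. *For $l=1$, $\hat a=(2+o(1))L/\kappa^2$. For every $l$, $\hat a\le(16+o(1))\,lL/\kappa^2$.*
2. *Suppose another calibration $s$ is $\mathcal V_l$-safe with confidence $1-\delta$ under every density, and $s/m$ converges in probability to a constant $a=a(\kappa)$ on Gaussian data. Then $a\ge(2-o(1))\,lL/\kappa^2$.*

The proof is in Appendix B.3. As an illustration, take $l=1$, $\epsilon=\delta=0.05$ and $n_2=1013$, a setting used by HHL. With $k=26$, the Chernoff bound gives $\eta\ge0.048$, so $\hat a<0.01$. The limiting radius is less than one tenth of theirs.

### 4.3. Summary

The feasibility guarantees hold for every distribution at the sample size of HHL. For a single inequality and $n_2\epsilon\ge8\log(2/\delta)$, the size $\hat s$ is optimal in all parameters on Gaussian data. The polynomial-time size $\tilde s$ is optimal up to a factor depending only on $\epsilon$. We do not know whether that factor can be removed efficiently. For joint constraints, the dependence on $l$ is shown to be optimal only in the limit of Proposition 1.

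## Appendix A. Missing Proof in Section 2

*Proof of Lemma 2.* Assume $j\ge2$. For points $y_1,\dots,y_N$ in the open unit ball of any Euclidean space, define

$$F(x)=\sum_{a_1,\dots,a_j=1}^N\ \prod_{i<i'}(1-y_{a_i}'y_{a_{i'}})\prod_{i=1}^jx_{a_i}.$$

All coefficients of this homogeneous polynomial are positive.

*Step 1: $F$ is log-concave on the positive orthant.* This follows from Theorem 3.1 of Lee et al. (2025) and the theory of Brändén and Huh (2020). We give a direct proof, using the spectral induction of Anari et al. (2019) and Shenfeld and van Handel (2019).

If a symmetric matrix $H$ has at most one positive eigenvalue and $x'Hx>0$, then

$$w'Hw\le\frac{(w'Hx)^2}{x'Hx}\quad\text{for all }w.\tag{5}$$

Otherwise $H$ would be positive definite on the plane spanned by $x$ and $w$.

We show by induction on $r$ that each partial derivative $Q$ of $F$ of degree $r\in\{2,\dots,j\}$ has a Hessian with at most one positive eigenvalue at every $x>0$. For $r=2$, the Hessian is a positive multiple of $(\phi_a\phi_b(1-y_a'y_b))_{a,b}$ for some $\phi_a>0$. This is a rank-one matrix minus a positive semidefinite matrix, so the claim holds.

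For $r\ge3$, put $H=\nabla^2Q(x)$ and $H_a=\nabla^2\partial_aQ(x)$. Euler's identity gives

$$\sum_ax_aH_a=(r-2)H,\qquad w'H_ax=(r-2)(Hw)_a.$$

Apply (5) to each $H_a$ and sum with weights $x_a$. This yields $H\preceq HRH$, where $R=\operatorname{diag}(x_a/(Hx)_a)$. Hence $M=R^{1/2}HR^{1/2}$ satisfies $M\preceq M^2$ and has no eigenvalue in $(0,1)$.

The matrix $M$ has positive entries, and $R^{-1/2}x$ is a positive eigenvector with eigenvalue $1$. By the Perron–Frobenius theorem, this eigenvalue is simple and largest. Thus $H$ has exactly one positive eigenvalue, completing the induction.

Applying (5) to the Hessian of $F$ now gives $w'\nabla^2F\,w\le\frac{j-1}{j}(w'\nabla F)^2/F$. Therefore $\log F$ is concave.

*Step 2: Orthogonal copies.* By weak approximation, we may assume that $v_1$ has a finitely supported law in the open unit ball. Let $Z$ be the expectation in the lemma. Place $q$ copies of this law in mutually orthogonal subspaces, and form $F$ using all their support points. Let $x^{(1)},\dots,x^{(q)}$ be the corresponding probability vectors. Each has $F(x^{(i)})=Z$, so Step 1 and continuity give

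$$Z\le F\big((x^{(1)}+\dots+x^{(q)})/q\big).$$

The right side is the expected product when each of the $j$ vectors independently chooses one of the subspaces. If all choices differ, the product equals one. The remaining event has probability at most $\binom j2/q$, and the product is always at most $2^{\binom j2}$. Letting $q\to\infty$ proves $Z\le1$. ∎

## Appendix B. Missing Proofs in Sections 3 and 4

### B.1. Proof of Theorem 3

We use the Hanson–Wright inequality (Rudelson and Vershynin 2013) in the following form. If $Y$ has independent centered coordinates with variance one and sub-Gaussian norm at most $K$, then for any matrix $M$ and $x>0$,

$$|Y'MY-\operatorname{tr}M|\le CK^2(\|M\|_F\sqrt x+\|M\|x)$$

with probability at least $1-2e^{-x}$.

Put $\tau=\operatorname{tr}\Gamma$, and fix a unit vector $w\in\mathbb R^{n_2}$ with at most $q$ nonzero entries. Then $\sum_iw_iz_i=a\nu+AY$, where $a^2\le q$ and $Y=\sum_iw_i\zeta_i$. The vector $Y$ satisfies the conditions above with $CK$ in place of $K$. We have

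$$w'(G-\tau I)w=a^2\|\nu\|^2+2a\nu'AY+(Y'A'AY-\tau).$$

By the sub-Gaussian tail bound, with probability at least $1-2e^{-x}$,

$$|2a\nu'AY|\le CK\|\nu\|\sqrt{q\|\Gamma\|x}\le q\|\nu\|^2+C^2K^2\|\Gamma\|x.$$

Apply Hanson–Wright to the last term of the expansion.

For each support of size $q$, take a $1/4$-net of the unit sphere with at most $9^q$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. There are at most $(9en_2/q)^q$ net points in total. A union bound with $x=q\log(36e^2n_2/q)$ shows that, with probability at least $1-e^{-q}$,

$$\Delta_q(\tau)\le CK^2\left\{q\|\nu\|^2+\|\Gamma\|\,q\log\frac{en_2}{q}+\|\Gamma\|_F\sqrt{q\log\frac{en_2}{q}}\right\}.\tag{6}$$

In Part 1, $j>\kappa/(4l)\ge1$. Thus $j\ge2$ and $n_2/j\le4l/\epsilon$. Also $\lambda\le2\log(1/\eta)/l$. Substituting (6) with $q=j$ into Lemma 3 proves Part 1.

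In Part 2, the Chernoff bound gives $B(k)\le e^{-\kappa/8}\le\delta/2$. Hence $k\le k^*$, $\eta\ge\delta/2$ and $\lambda\le\kappa/(4l)\le j$. Since $|\hat\tau-\tau|\le\Delta_{n_2}(\tau)$, we obtain

$$\tilde s\le8\left(\frac{3\Delta_{n_2}(\tau)}{j}+\frac{\tau\lambda}{j^2}\right).$$

Now use (6) with $q=n_2$. ∎

### B.2. Proof of Theorem 4

Translate and rotate so that $\nu=0$ and $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_m)$. Put $\kappa=n\epsilon$ and $\tau=\operatorname{tr}\Gamma$. Denote the three terms of $\Psi(\Gamma,\kappa)$, in order, by $T_1,T_2,T_3$. Let $\mathbb P_0$ be the law of the Gaussian data and the seed.

We treat the terms separately. In Steps 2 and 3, the matrix $\Omega$ is a multiple of $I$ whenever $\Gamma$ is, which gives the assertion about mean width.

*Step 1: The term $T_1$.* A safe set has $\operatorname{wd}(u)\ge2\Phi^{-1}(1-\epsilon)\sqrt{u'\Gamma u}$ for every $u$. Since $\Phi^{-1}(1-\epsilon)^2\ge c\Lambda$ for $\epsilon\le1/20$, the bound $cT_1$ holds with probability at least $1-\delta$.

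*Step 2: The term $T_2$, when $T_1\le T_2$.* We hide a shift in a small fraction of the data. The calculation is a truncated second-moment argument of the kind used for spiked models (Banks et al. 2018, Perry et al. 2018). Set

$$p=4\epsilon,\qquad\theta=\frac{\Lambda}{256\kappa},\qquad\beta=\frac{\sqrt\theta}{\|\Gamma\|_F}.$$

Then

$$8\kappa\beta\|\Gamma\|=\frac{T_1}{2T_2}\le\frac12.\tag{7}$$

Draw $w\sim N(0,\beta\Gamma^2)$ and let $\xi_i=Y_i+b_iw$. Here $Y_i\sim N(0,\Gamma)$, and $b_i$ equals each of $\pm1$ with probability $p/2$ and is zero otherwise. All these variables are independent. Write $\mathbb Q$ for their joint law with the seed.

Given $w$, the observations are i.i.d. with a density, and every open halfspace containing $w$ has probability above $p/4=\epsilon$. Safety therefore forces $w\in\mathcal K$, so $\mathbb Q(w\notin\mathcal K)\le\delta$.

Let $\mathcal E=\{\|b\|^2\le8\kappa\}$. The Chernoff bound gives $\mathbb Q(\mathcal E^c)\le e^{-4\kappa/3}\le\delta$. Given $b$, the data and the seed, $w$ is Gaussian with precision matrix $(\beta\Gamma^2)^{-1}+\|b\|^2\Gamma^{-1}$. On $\mathcal E$, (7) shows that its covariance dominates

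$$\Omega=\tfrac23\beta\Gamma^2,\qquad\operatorname{tr}\Omega=T_2/24.$$

Let $\mathcal F=\{\omega_\Omega(\mathcal U)>\sqrt{\operatorname{tr}\Omega}/400\}$. On $\mathcal E\cap\mathcal F^c$, Lemma 4 shows that $w\notin\mathcal K$ with conditional probability at least $1/2$. Hence $\mathbb Q(\mathcal E\cap\mathcal F^c)\le2\delta$, and

$$\mathbb Q(\mathcal E\cap\mathcal F)\ge1-3\delta\ge0.85.\tag{8}$$

To transfer this bound to $\mathbb P_0$, write $\mathbb Q(\mathcal E\cap\mathcal F)=\mathbb E_0[R\mathbf 1_{\mathcal F}]$, where

$$R=\mathbb E_{b,w}\Big[\mathbf 1_{\mathcal E}\prod_i\exp\big(b_iw'\Gamma^{-1}\xi_i-\tfrac12b_i^2w'\Gamma^{-1}w\big)\Big].$$

Let $(\tilde b,\tilde w)$ be an independent copy of $(b,w)$, with corresponding event $\tilde{\mathcal E}$, and put $Z=b'\tilde b$. Gaussian integration gives

$$\mathbb E_0R^2=\mathbb E\big[\mathbf 1_{\mathcal E\cap\tilde{\mathcal E}}\,e^{Zw'\Gamma^{-1}\tilde w}\big]=\mathbb E\Big[\mathbf 1_{\mathcal E\cap\tilde{\mathcal E}}\prod_{i=1}^m(1-Z^2\beta^2\gamma_i^2)^{-1/2}\Big]\le\mathbb E\big[\mathbf 1_{\tilde{\mathcal E}}\,e^{\theta Z^2}\big].$$

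Here we used $|Z|\beta\gamma_i\le1/2$, which follows from (7), and $(1-x)^{-1/2}\le e^x$ on $[0,1/4]$.

Set $\sigma^2=1/\log(1/p)\le2/\Lambda$. For $r\ge1$ we have $p=e^{-1/\sigma^2}\le r!\,\sigma^{2r}$ and $\binom{2r}{r}\ge2^r$. Therefore

$$\mathbb Ee^{xb_1}=1+p\sum_{r\ge1}\frac{x^{2r}}{(2r)!}\le e^{\sigma^2x^2/2}.$$

Given $\tilde b$ in $\tilde{\mathcal E}$, it follows that $\mathbb Ee^{xZ}\le e^{4\kappa\sigma^2x^2}$. Integrating over $x\sim N(0,2\theta)$ yields

$$\mathbb E_0R^2\le(1-16\theta\kappa\sigma^2)^{-1/2}\le(7/8)^{-1/2}<1.1.$$

By (8) and the Cauchy–Schwarz inequality, $\mathbb P_0(\mathcal F)\ge0.85^2/1.1>1/2$. On $\mathcal F$ we have $\omega_\Omega(\mathcal U)^2\ge cT_2$.

*Step 3: The term $T_3$, when $T_3\ge200T_2$.* We hide many small clusters, which are undetectable until one is sampled twice. This adapts the sample–resample construction from distribution-free inference (Barber 2020, Lee and Barber 2021).

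Let $N$ be the smallest even integer at least $512\kappa^2/L$. Since $\kappa\ge L>1$, we have $32\kappa\le N\le514\kappa^2/L$. The assumption on $T_3$ gives

$$\tau^2\ge200^2\|\Gamma\|_F^2\,\frac{\Lambda\kappa^3}{L^2}\ge64N\|\Gamma\|_F^2.\tag{9}$$

Draw $y_1,\dots,y_N$ independently from the centered Gaussian law with covariance $\Gamma/2$. Define a mixture $P_y$ as follows:

- With probability $1-8\epsilon$, an observation has label $0$ and is centered Gaussian with covariance $\Gamma$.
- For each $a\in\{1,\dots,N\}$, with probability $8\epsilon/N$, it has label $a$ and is Gaussian with mean $y_a$ and covariance $\Gamma/2$.

Sample the data from $P_y$, and again write $\mathbb Q$ for the joint law. Let $\mathcal E$ be the event that at most $16\kappa$ labels are nonzero and no nonzero label repeats. For $J\le N/2$ we have $\prod_{i<J}(1-i/N)\ge e^{-J^2/N}$. With the Chernoff bound, this gives

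$$\mathbb Q(\mathcal E)\ge(1-e^{-8\kappa/3})\,e^{-256\kappa^2/N}\ge0.95\sqrt\delta.$$

Condition on a label vector in $\mathcal E$, and choose a set $U$ of $N/2$ unused nonzero labels. The data and seed now have exactly the law $\mathbb P_0$, and they are independent of $(y_a)_{a\in U}$. Put $X=\sum_{a\in U}y_a$, which is centered Gaussian with covariance $\Omega=N\Gamma/4$.

For $a\in U$, the variable $X'y_a$ has mean $\tau/2$. By (9), its variance is

$$(N/2+1)\|\Gamma\|_F^2/4\le\tau^2/256.$$

Chebyshev's inequality shows that $X'y_a\le\tau/4$ with probability at most $1/16$. By Markov's inequality, with probability at least $7/8$, at least $N/4$ indices in $U$ satisfy $X'y_a>\tau/4$. In that event,

$$P_y(X'\xi>\tau/4)>\frac{8\epsilon}{N}\cdot\frac N4\cdot\frac12=\epsilon,\qquad P_y(X'\xi<0)\ge\frac{1-8\epsilon}{2}>\epsilon.$$

A safe set must meet both halfspaces, so it has $\operatorname{wd}(X)>\tau/4$.

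Let $\mathcal F$ be the event $\mathbb E_X\operatorname{wd}(X)>\tau/32$, which depends only on the data and seed. On $\mathcal F^c$, the conditional probability that $\operatorname{wd}(X)>\tau/4$ is at most $1/8$. The output is then unsafe with conditional probability at least $3/4$. Validity gives

$$\delta\ge\tfrac34\,\mathbb Q(\mathcal E)\,\mathbb P_0(\mathcal F^c),$$

so $\mathbb P_0(\mathcal F^c)\le1.41\sqrt\delta<1/2$. On $\mathcal F$ we have $\omega_\Omega(\mathcal U)^2>\tau/(256N)\ge cT_3$.

*Step 4: Combining the bounds.* If $T_3\ge\max\{T_1,200T_2\}$, use Step 3. Otherwise, use Step 2 when $T_1\le T_2$ and Step 1 when $T_1>T_2$. In each case the term used is at least $\Psi(\Gamma,\kappa)/202$. ∎

### B.3. Proof of Proposition 1

As $m\to\infty$, $G/m\to I$ in probability. Hence $t_{[k]}/m\to1$ for each $k$, $\rho(S)^2/m\to1/j$, and $W_S(ym)\to(1+y)^{\binom j2}$ for each $y\ge0$. Monotonicity of $W_S$ gives the stated limits.

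For $k=\lceil\kappa-\kappa^{2/3}\rceil$ and $\kappa\to\infty$, we have $\eta\to\delta$ and $j\sim\kappa/(2l-1)$. Thus

$$\hat a\sim\frac{2L(2l-1)^2}{\lceil l/2\rceil\,\kappa^2},$$

which proves Part 1.

For Part 2, fix $L'\in(0,L)$ and $\alpha\in(0,1)$ with $p=(1+\alpha)\epsilon<1$. Put $N=\lceil(n_2p)^2/(2lL')\rceil$. Use the mixture of Step 3 with a standard Gaussian background and $lN$ clusters of total weight $p$. Give the centers covariance $(1-\alpha)I$ and each cluster covariance $\alpha I$.

The probability $\pi$ that no cluster is sampled twice does not depend on $m$. By the birthday calculation, $\pi\to e^{-L'}>\delta$ as $\kappa\to\infty$. Fix $\kappa$ large enough that $\pi>\delta$. Given that no cluster repeats, the data are exactly i.i.d. standard Gaussian.

Divide the centers into $l$ groups of size $N$. If $u$ is the normalized sum of a group, then $u'y/\sqrt m\to\sqrt{(1-\alpha)/N}$ in probability for each center $y$ in that group. The within-cluster variance along $u$ is $\alpha$.

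Suppose $a<a'<(1-\alpha)/N$. With probability tending to one, the union of the $l$ halfspaces $\{u'z>\sqrt{a'm}\}$ has mixture probability above $\epsilon$. Given no repeats, $s\le a'm$ with probability tending to one. The average failure probability therefore has lower limit at least $\pi>\delta$, contradicting the assumed guarantee.

Hence $a\ge(1-\alpha)/N$ for all large $\kappa$. Letting $\alpha\downarrow0$ and $L'\uparrow L$ completes the proof. ∎
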